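# A Short Convergence Proof for a Hybrid Descent Conjugate Gradient Algorithm with Wolfe Steps on a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Tian and Pang combined the Dai–Yuan conjugate parameter with a modified Hestenes–Stiefel parameter. For nonconvex functions with a bounded level set and a Lipschitz gradient, they gave two theorems asserting $\liminf\|g_k\|=0$ under the standard Wolfe line search. One restricts the size of the conjugate parameter, and the other concerns a variant with a shifted secant vector. We obtain both from one short argument, which does not need the restriction. If the gradients stay away from zero, an exponentially weighted length of the search direction satisfies $V_{k+1}\le V_k/e+C$. The directions are then bounded, which forces the objective to fall by a fixed amount at every iteration. The proof uses no auxiliary lemma, no Zoutendijk condition and no case distinction.

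**Keywords:** hybrid conjugate gradient method; Wolfe line search; global convergence; Lyapunov function

**MSC:** 65K05; 90C26

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. Conjugate gradient (CG) methods for the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$

take steps $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, classically along the directions

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{2}$$

Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=\alpha_kd_k$, $y_k=g_{k+1}-g_k$, and norms are Euclidean. The Hestenes–Stiefel (HS) [1] and Dai–Yuan (DY) [2] parameters are

$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{y_k^Td_k},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{y_k^Td_k}.$$

Dai and Yuan [3] studied the hybrid $\max\{0,\min\{\beta^{HS}_{k+1},\beta^{DY}_{k+1}\}\}$. Zhang and Zhou [4] used it in the direction

$$d_{k+1}=-\gamma_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad \gamma_{k+1}=1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2},\tag{3}$$

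which gives descent for every step length. Wang, Wang, Tian and Pang [5] kept (3) and replaced the HS parameter by the damped version from [6]. They called the result the NMHSDY method.

The main theoretical result of [5] is global convergence, and it comes in two parts. Theorem 2 of [5] treats the NMHSDY method under the extra hypothesis

$$\beta_{k+1}/\beta^{DY}_{k+1}\in\Big[-\frac{1-\sigma_2}{1+\sigma_2},\,1-\sigma_2\Big]\quad\text{for all }k,\tag{4}$$

where $\sigma_2$ is the Wolfe curvature constant. Its proof follows the pattern of [2–4] and rests on the Zoutendijk condition [7]. To do without (4), Theorem 3 of [5] changes the method by a secant shift in the style of Li and Fukushima [8], and it has a separate proof.

The earlier work closest to our argument is that of Gilbert and Nocedal [9], on nonnegative parameters that are small after short steps. They observed that long directions turn slowly, so that in a bounded set many steps must be short, and short steps shrink the directions. Their proof combines the Zoutendijk condition, a summability lemma for the changes of the unit direction, and a lemma that counts long steps in blocks of iterations. This scheme was adapted in [10], was extended in [11] to a family of directions containing (3), and remains in use [12].

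In this paper, the geometric observation of [9] is turned into a one-step inequality for an explicit function. That inequality proves both theorems of [5] together, under their assumptions of a bounded level set, a Lipschitz gradient and Wolfe steps, and without (4).

Section 2 explains the idea and writes the two methods as one algorithm. Section 3 contains the proof. Section 4 compares it with the earlier proofs, and Section 5 concludes.

## 2. Motivation, Algorithm, and Descent Property

Suppose that $d_{k+1}$ differs from $\beta_{k+1}d_k$ by a bounded vector, and that $0\le\beta_{k+1}\le K\|s_k\|$. A step of length $t$ can then stretch the direction by a factor of about $Kt$. To offset this, we attach to the direction a weight that is multiplied by $e^{-Kt}$ when the iterate moves a distance $t$ along it. The product $Kte^{-Kt}$ never exceeds $1/e$, so long and short steps can be treated alike. Exponential weights are a familiar device in differential equations, but we are not aware of this use of them for CG methods.

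To describe the methods, fix $m\ge0$ and put

$$\bar y_k=y_k+ms_k,\qquad \vartheta_k=1-\frac{(g_{k+1}^Td_k)^2}{\|g_{k+1}\|^2\|d_k\|^2}\in[0,1],$$

$$\beta_{k+1}=\max\left\{0,\ \min\left\{\frac{\|g_{k+1}\|^2}{\bar y_k^Td_k},\ \vartheta_k\frac{g_{k+1}^T\bar y_k}{\bar y_k^Td_k}\right\}\right\}.\tag{5}$$

**Algorithm 1** (the two hybrid methods of [5]).

- **Step 0.** Choose $x_0\in\mathbb R^n$, $m\ge0$ and $0<\sigma_1<\sigma_2<1$. Put $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise take $d_0=-g_0$ when $k=0$, and obtain $d_k$ from (3) and (5) when $k\ge1$.
- **Step 2.** Put $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ satisfying the standard Wolfe conditions
$$f_{k+1}\le f_k+\sigma_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k.$$
- **Step 3.** Increase $k$ by one and return to Step 1.

For $m=0$, this is the NMHSDY method. For $m>0$, it is the variant in Equations (18)–(20) of [5]. That variant is written with $s_k$ in place of $d_k$, so its parameter is $\beta^{NN}_{k+1}=\beta_{k+1}/\alpha_k$. Thus $\beta^{NN}_{k+1}s_k=\beta_{k+1}d_k$, and the directions coincide.

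Taking the inner product of (3) with $g_{k+1}$, and using $d_0=-g_0$, gives the known descent identity $g_k^Td_k=-\|g_k\|^2$ for all $k$. The Wolfe conditions therefore yield

$$f_k-f_{k+1}\ge\sigma_1\alpha_k\|g_k\|^2,\tag{6}$$

$$\bar y_k^Td_k\ge y_k^Td_k\ge(1-\sigma_2)\|g_k\|^2.\tag{7}$$

In particular, $d_k\ne0$ and all denominators are positive until the algorithm stops.

## 3. Convergence for Nonconvex Functions

The assumptions are those of [5].

**Assumption 1.** *There is $D>0$ such that $\|x\|\le D$ on the level set $\mathbb L=\{x:f(x)\le f(x_0)\}$.*

**Assumption 2.** *The gradient is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\mathbb L$.*

The set $\mathbb L$ is compact, so on it $f$ is bounded below and $\|g\|\le M$ for some $M$. By (6), it contains every iterate.

**Theorem 1.** *Under Assumptions 1 and 2, for every $m\ge0$, Algorithm 1 either stops at a stationary point or satisfies*

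$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Suppose not. Then the algorithm runs forever, and $\|g_k\|\ge\mu$ for all $k$ and some $\mu>0$.

*(i) The coefficients.* The second entry of the minimum in (5), together with (7) and $\|\bar y_k\|\le(L+m)\|s_k\|$, gives

$$0\le\beta_{k+1}\le K\|s_k\|,\qquad K=\frac{M(L+m)}{(1-\sigma_2)\mu^2}.\tag{8}$$

The first entry gives

$$|\gamma_{k+1}-1|\le\frac{|g_{k+1}^Td_k|}{\bar y_k^Td_k}=\left|\frac{y_k^Td_k}{\bar y_k^Td_k}-\frac{\|g_k\|^2}{\bar y_k^Td_k}\right|\le\frac1{1-\sigma_2},$$

since by (7) both fractions lie in $[0,1/(1-\sigma_2)]$. Hence the vectors $d_{k+1}-\beta_{k+1}d_k=-\gamma_{k+1}g_{k+1}$ are bounded.

*(ii) The directions are bounded.* Define

$$V(x,d)=\|d\|\,e^{-Kx^Tu},\quad u=d/\|d\|,\qquad V(x,0)=0.$$

This function is continuous in $d$, and for $d\neq0$ its gradient in $d$ is $e^{-Kx^Tu}\big(u-K(I-uu^T)x\big)$. For $x\in\mathbb L$, it is therefore Lipschitz in $d$ with constant $e^{KD}(1+KD)$. So by (i) there is a constant $C$, independent of $k$, such that

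$$\begin{aligned}V(x_{k+1},d_{k+1})&\le V(x_k+s_k,\ \beta_{k+1}d_k)+C\\&=\beta_{k+1}e^{-K\|s_k\|}\,V(x_k,d_k)+C\\&\le e^{-1}V(x_k,d_k)+C.\end{aligned}\tag{9}$$

The equality holds because $\beta_{k+1}\ge0$ and $s_k$ is a positive multiple of $d_k$. The last line follows from (8) and $te^{-t}\le e^{-1}$. Thus $V(x_k,d_k)$ is bounded. Since $\|d_k\|\le e^{KD}V(x_k,d_k)$, we have $\|d_k\|\le B$ for some $B$ and all $k$.

*(iii) The contradiction.* By (7),

$$(1-\sigma_2)\mu^2\le y_k^Td_k\le LB^2\alpha_k.$$

So $\alpha_k$ is bounded away from zero, and by (6) every iteration lowers $f$ by at least a fixed positive amount. This is impossible, because $f$ is bounded below on $\mathbb L$. □

The case $m=0$ gives Theorem 2 of [5] with hypothesis (4) deleted. The case $m>0$ is Theorem 3 of [5]. The remarks below are not needed for either result.

**Remark 1.** Hypothesis (4) is a real restriction. Take $m=0$, a strictly convex quadratic, and exact line searches, which are Wolfe steps when $\sigma_1\le1/2$. Algorithm 1 is then the linear CG method, and $\beta_{k+1}/\beta^{DY}_{k+1}=1$. So (4) fails whenever $g_{k+1}\ne0$.

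**Remark 2.** Theorem 1 remains true for continuously differentiable $f$ under Assumption 1 alone. Indeed, $g$ is uniformly continuous on $\mathbb L$, so for each $\eta>0$ there is $\delta>0$ with $\|y_k\|\le\eta+2M\|s_k\|/\delta$ for all $k$. Taking $\eta=(1-\sigma_2)\mu^2/(2M)$ replaces (8) by $0\le\beta_{k+1}\le\frac12+K\|s_k\|$, with a new $K$. Since $(\frac12+t)e^{-t}\le e^{-1/2}$, inequality (9) holds with the factor $e^{-1/2}$, and $d_k$ is again bounded. Now (6) gives $\alpha_k\to0$. Hence $s_k\to0$ and $y_k^Td_k\to0$, contrary to (7).

**Remark 3.** For $m>0$, Lemma 3 of [5] also states a trust region property. Under Assumption 2, it follows from the usual estimate for shifted secant vectors (compare [8,13]). Since $\bar y_k^Td_k\ge m\|s_k\|\|d_k\|$, the second entry in (5) gives $\beta_{k+1}\|d_k\|\le(1+L/m)\|g_{k+1}\|$. By (3), the vector $d_{k+1}+g_{k+1}$ is the orthogonal projection of $\beta_{k+1}d_k$ onto $g_{k+1}^{\perp}$. Therefore

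$$\|g_k\|\le\|d_k\|\le(2+L/m)\|g_k\|.$$

If only the case $m>0$ is wanted, this bound can replace parts (i) and (ii). It gives nothing for the NMHSDY method itself, where $m=0$.

## 4. Comparison with Earlier Proofs

Table 1 lists what each argument uses beyond the descent property, the Wolfe conditions and direct bounds on the coefficients.

**Table 1.** Ingredients of the convergence proofs.

| Proof | Scope | Ingredients |
|---|---|---|
| [5], Theorem 2, following [2–4] | $m=0$, assuming (4) | Zoutendijk's lemma; an identity for $\Vert d_{k+1}\Vert^2$; a recursion for $\Vert d_k\Vert^2/\Vert g_k\Vert^4$; divergence of the harmonic series |
| [5], Theorem 3 | $m>0$ | Zoutendijk's lemma; two further lemmas; a positive lower bound on $\alpha_k$ |
| [9], adapted in [10–12] | related methods, with no hypothesis like (4) | Zoutendijk's lemma; summability of the squared changes of the unit direction; estimates over blocks of iterations |
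| Theorem 1 | all $m\ge0$, without (4) | inequality (9) |

The lower bound on $\alpha_k$ in the second row is invoked in the proof of Lemma 3 of [5], although it is not among the stated hypotheses. Our proof does not assume it.

The Zoutendijk series is needed in the first and third rows because those arguments only limit the growth of $\|d_k\|^2$ to a linear rate. Inequality (9) bounds the directions outright, and the elementary step length estimate in (iii) then suffices. The price is a bound $B$ that is exponential in $KD$, so the proof is not suited to good complexity estimates. The theorems of [5] assert no rate.

The argument also proves the convergence result of [9] for the direction (2) with $\beta_{k+1}=\max\{0,\beta^{HS}_{k+1}\}$. That result assumes Assumptions 1 and 2, Wolfe steps, and $g_k^Td_k\le-c\|g_k\|^2$ for some $c>0$. In this setting (6) and (7) hold with $m=0$ and an extra factor $c$ in their final terms, (8) holds with $K/c$ in place of $K$, and $d_{k+1}-\beta_{k+1}d_k=-g_{k+1}$ is bounded. Parts (ii) and (iii) apply with these constants.

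## 5. Conclusions

With a bounded level set, a Lipschitz gradient and Wolfe steps, both convergence theorems of [5] follow from one contraction inequality for the weighted length $\|d\|\exp(-Kx^Td/\|d\|)$. Neither the restriction (4) nor the secant shift is needed for $\liminf\|g_k\|=0$. A small change in the same inequality removes the Lipschitz assumption as well.

## References

1. Hestenes, M.R.; Stiefel, E. Methods of conjugate gradients for solving linear systems. *J. Res. Natl. Bur. Stand.* **1952**, *49*, 409–436.
2. Dai, Y.; Yuan, Y. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **1999**, *10*, 177–182.
3. Dai, Y.; Yuan, Y. An efficient hybrid conjugate gradient method for unconstrained optimization. *Ann. Oper. Res.* **2001**, *103*, 33–47.
4. Zhang, L.; Zhou, W. Two descent hybrid conjugate gradient methods for optimization. *J. Comput. Appl. Math.* **2008**, *216*, 251–264.
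5. Wang, S.; Wang, X.; Tian, Y.; Pang, L. A new hybrid descent algorithm for large-scale nonconvex optimization and application to some image restoration problems. *Mathematics* **2024**, *12*, 3088.
6. Amini, K.; Faramarzi, P.; Pirfalah, N. A modified Hestenes–Stiefel conjugate gradient method with an optimal property. *Optim. Methods Softw.* **2019**, *34*, 770–782.
7. Zoutendijk, G. Nonlinear programming, computational methods. In *Integer and Nonlinear Programming*; North-Holland: Amsterdam, The Netherlands, 1970; pp. 37–86.
8. Li, D.; Fukushima, M. A modified BFGS method and its global convergence in nonconvex minimization. *J. Comput. Appl. Math.* **2001**, *129*, 15–35.
9. Gilbert, J.C.; Nocedal, J. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **1992**, *2*, 21–42.
10. Hager, W.W.; Zhang, H. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* **2005**, *16*, 170–192.
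11. Narushima, Y.; Yabe, H.; Ford, J.A. A three-term conjugate gradient method with sufficient descent property for unconstrained optimization. *SIAM J. Optim.* **2011**, *21*, 212–230.
12. Mondal, T.; Ghosh, D.; Peng, Z.-Y.; Zhao, Y. PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems. *arXiv* **2026**, arXiv:2604.24605.
13. Zhang, L. New versions of the Hestenes–Stiefel nonlinear conjugate gradient method based on the secant condition for optimization. *Comput. Appl. Math.* **2009**, *28*, 111–133.
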